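# Differential Games with a Smooth Value Function Can Require Exponentially Many Queries in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sequential Quadratic-Quadratic Method (SQQM) seeks a saddle point of a nonlinear zero-sum differential game by solving one Riccati equation per iteration. Tanikawa, Mukai and Xu proved that it converges from a sufficiently good estimate. We determine the worst-case cost of finding such an estimate when the Isaacs equation has a classical solution with uniformly bounded Hessian. We construct games of this kind, with horizon $T$ and dimension polynomial in $T$, on which every randomized algorithm needs $e^{cT}$ evaluations of the terminal payoff and its derivatives to find the value within $1/4$. Only one player acts in these games. The system $dx/dt=b(t,x)+u$ is known and fully actuated, the control cost is quadratic, and exactly one extremal starts from each state. Conversely, under a uniform Legendre condition and the same derivative bounds, the SQQM with continuation in the horizon needs only $e^{CT}$ iterations in any dimension. The worst-case query complexity of this class is therefore $e^{\Theta(T)}$.

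**Keywords:** differential games, Riccati equations, Isaacs equation, oracle complexity.

## 1 Introduction

The SQQM was proposed in [12] for games that must be solved in real time. Given an estimate of the solution, it solves a linear-quadratic game built from the linearized dynamics and the Hessian of the Hamiltonian, and uses the result to correct the estimate. Tanikawa, Mukai and Xu [15] related this procedure to Newton's method and proved local convergence. Similar methods are now used for general-sum games [7, 8]. The local theory does not say how much work is needed to reach the region of convergence. For discrete-time optimal control, global rates are known when the linearized dynamics is surjective and the state costs are strongly convex [14].

Without convexity some global hypothesis is needed. The natural one for a Riccati method is that the value function be smooth with bounded Hessian, since this Hessian solves the Riccati equation along each optimal trajectory. The value at a point can then be read off from a single characteristic, as in the grid-free methods of [9, 17]. Smoothness is often assumed in algorithms for games, and it is established locally in [11]. One might hope that it makes the problem tractable.

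We show that it does not. In Theorem 4.1 we prove a lower bound of $e^{cT}$ queries for every randomized algorithm, at constant accuracy. In the hard games the Hessian of the value function is bounded on the whole state space by an absolute constant. The dimension and the first-order bounds are polynomial in $T$, and the drift depends on time. The maximizer has no influence, so the bound also holds for optimal control. In Theorem 4.2 we show that the SQQM attains $e^{O(T)}$ on the same class. That proof is a standard path-following argument, and continuation in the horizon is a known device (see, e.g., [10]). The lower bound is the main contribution.

Exponential lower bounds are known for Markov decision problems [5, 6], even with a linearly realizable optimal action-value function [16], and for static min-max problems [2]. To our knowledge, none covers deterministic control systems whose value function has a uniformly bounded Hessian. The usual device of hiding a reward away from an apparently optimal trajectory is unavailable here, because in our games every extremal is globally optimal. We borrow three ideas: Nemirovski's maximum of shifted linear forms [13], random directions with a radial cut-off as in [4], and a tree of nested secrets as in recursive Fourier sampling [3]. The new point is that such a tree can be placed in a control problem without creating any singularity of the value function.

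In Section 2 we formulate the problem and give a quantitative form of local convergence. In Section 3 we construct the hard games, and in Section 4 we prove the main results.

## 2 Problem formulation and the SQQM

We consider the system and payoff

$$\frac{dx}{dt}=f(t,x,u),\quad x(0)=x_0\in\mathbf R^n,\qquad J=\int_0^Tg(t,x,u)\,dt+g_f(x(T)).\tag{1}$$

The control $u=(u^B,u^R)$ is unconstrained. Blue minimizes $J$ and Red maximizes it. The data have continuous derivatives in $(x,u)$ up to order three. We write $z=(x,u,\lambda)$ and $H(t,z)=g+\lambda'f$, where a prime denotes transposition. Gradients are columns. Vectors carry the Euclidean norm and derivatives the operator norm.

**Assumption 1** $H_{u^Bu^R}\equiv0$.

**Assumption 2** There are a $C^2$ function $V$ and a $C^1$ function $\alpha$ on $[0,T]\times\mathbf R^n$ such that $\alpha(t,x)$ is the unique saddle point of $u\mapsto H(t,x,u,V_x(t,x))$ and

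$$V_t+H(t,Z(t,x))=0,\qquad V(T,\cdot)=g_f,\qquad Z:=(x,\alpha,V_x).\tag{2}$$

**Assumption 3** There are $L,D\ge1$ such that the following hold for all $(t,x)$.

(a) $|V_{xx}|\le L$, and at $Z(t,x)$ we have $H_{u^Bu^B}\ge I/L$ and $H_{u^Ru^R}\le-I/L$.

(b) The second and third derivatives of $g_f$ are bounded by $L$. So are those of $H$ with respect to $z$, within distance 1 of $Z(t,x)$.

(c) $|V_x|$, $|f(t,x_0,\alpha(t,x_0))|$ and $|Z_t(t,x_0)|$ are at most $D$. So is $|(g_x,g_u)|$ within distance 1 of $Z(t,x)$.

We call such a game *$(L,D)$-regular*. By the usual verification argument, $V$ is its value and $\alpha$ is a feedback saddle point.

An *algorithm* knows $f$, $g$ and $x_0$, and has unlimited computation and randomness. It learns about $g_f$ through adaptive *queries*, each of which returns the value and all existing derivatives of $g_f$ at one point.

In this section $c$ denotes constants depending only on $L$, and $\|\cdot\|$ is the supremum norm in time. Differentiating $H_u(t,Z)=0$ gives

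$$\alpha_x=-H_{uu}^{-1}(H_{ux}+f_u'V_{xx}).\tag{3}$$

Hence $|Z_x|\le c$, and the flow $X(t;s,x)$ of the closed-loop field $f(t,x,\alpha(t,x))$ satisfies

$$\kappa:=\sup_{s\le t,\ x}|X_x(t;s,x)|\le e^{cT}.\tag{4}$$

The *extremals* starting from $x_0$ at time $s$ are the zeros of

$$F_s(z)=\Big(\frac{dx}{dt}-f,\ \ \frac{d\lambda}{dt}+H_x,\ \ H_u,\ \ x(s)-x_0,\ \ \lambda(T)-(g_f)_x(x(T))\Big),$$

where $x,\lambda$ are Lipschitz and $u$ is continuous on $[s,T]$. One *SQQM step* is $z^+=z-\{\mathcal DF_s(z)\}^{-1}F_s(z)$, and it uses one query. The increment solves the optimality system of a linear-quadratic game (compare Proposition 3.1 of [15]). It is computed from the Riccati equation

$$-\frac{dP}{dt}=H_{xx}+f_x'P+Pf_x-(H_{xu}+Pf_u)H_{uu}^{-1}(H_{ux}+f_u'P),\qquad P(T)=(g_f)_{xx}.\tag{5}$$

In [15] the state and adjoint are then recomputed from the new control. We treat that variant in Remark 4.3.

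**Lemma 2.1** *In a regular game, $z^s(t):=Z(t,X(t;s,x_0))$ satisfies $F_s(z^s)=0$. On each interval $[\tau,T]\subset[s,T]$, the boundary value problem linearized along $z^s$, with right-hand sides $r_1,\dots,r_5$ bounded by 1, has a unique solution. This solution satisfies $\|\delta z\|\le M:=c\kappa^2(1+T)^2$.*

*Proof:* Differentiating (2) in $x$ shows that $Z(t,X(t;s,x))$ is an extremal for every $x$. Its derivative in $x$ therefore solves the homogeneous linearized system. Since $X_x$ is invertible, $P(t)=V_{xx}(t,X(t;s,x_0))$ solves (5).

Put $A=f_x+f_u\alpha_x$, $p=\delta\lambda-P\delta x$ and $v=\delta u-\alpha_x\delta x$. By (3) and (5), the linearized problem becomes

$$\frac{dp}{dt}=-A'p-Pr_1+r_2+\alpha_x'r_3,\qquad p(T)=r_5,$$

$$H_{uu}v=r_3-f_u'p,\qquad\frac{d\,\delta x}{dt}=A\delta x+f_uv+r_1,\qquad\delta x(\tau)=r_4.$$

The forward transition matrices of $A$ are bounded by $\kappa$. Solving first for $p$ and then for $\delta x$ costs a factor $c\kappa(1+T)$ each time. ∎

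**Lemma 2.2** *There is $\eta=1/(cM)\le1$ such that, if $\|z-z^s\|\le\eta$, then (5) is solvable along $z$ on $[s,T]$ and*

$$\|z^+-z^s\|\le\|z-z^s\|^2/(2\eta).$$

*Proof:* The coefficients of the linearizations along $z$ and $z^s$ differ by at most $c\|z-z^s\|$. For small $\eta$ the blocks of $H_{uu}$ therefore remain definite, and a Neumann series extends Lemma 2.1 to $z$ with the bound $2M$.

Let $(Y_1,Y_2)$ be the matrix solution of the homogeneous system for $(\delta x,\delta\lambda)$ with terminal value $(I,(g_f)_{xx})$. Uniqueness on each $[\tau,T]$ shows that $Y_1(\tau)$ is invertible, so $Y_2Y_1^{-1}$ solves (5). Finally, $z^+-z^s$ solves the linearized problem along $z$ whose right-hand sides are Taylor remainders, bounded by $c\|z-z^s\|^2$. ∎

## 3 Preliminaries for the complexity results

The state of a hard game contains $k$ registers, which are filled one after another. The terminal payoff measures each register along secret directions that depend on the earlier registers. The control cost is isotropic, so minimizing over the later registers removes their secret directions. This keeps the value function smooth. An algorithm, however, can see a direction only after setting all later registers correctly, and using that direction changes all the later ones. This forces a recursion of depth $k$ with $k+1$ branches, although each register takes only $O(\log k)$ units of time.

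Fix an integer $r\ge3$, let $k$ be large, and put

$$K=k^2,\qquad R=k^{10},\qquad d=k^{23}.$$

In this section $C$ denotes absolute constants, and exponents written $O(1)$ depend only on $r$. A smooth map is *moderate* if its derivatives of orders $1,\dots,r+2$ are bounded by $k^{O(1)}$. We write $\|W\|_r$ for the largest supremum norm of the derivatives of $W$ of orders $1,\dots,r$.

We fix the following smooth functions.

- On any Euclidean space, $\gamma(w)=\gamma_0(|w|^2/R^2)\in[0,1]$ equals 1 for $|w|\le R$ and 0 for $|w|\ge2R$. Put $\rho(w)=\gamma(w)w$. The derivatives of order $i$ of $\gamma$ and $\rho$ are $O(R^{-i})$ and $O(R^{1-i})$, in every dimension.
- The function $\psi:\mathbf R\to[-2,R+1]$ is the identity on $[-1,R]$, convex on $(-\infty,0]$ and concave on $[0,\infty)$. Its slope lies in $[0,1]$, and its derivatives are bounded independently of $k$. Put $h(t)=\psi(t)-t$ for $t\le0$ and $h(t)=0$ for $t\ge0$. Then $h\ge0$, and $h=0$ on $[-1,\infty)$.
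- For $1\le\ell\le K$, the moderate function $\chi_{\ell,0}:\mathbf R\to[0,1]$ equals 1 on $(-\infty,1+(\ell-1)/K]$ and 0 on $[1+\ell/K,\infty)$. Put $\chi_{\ell,1}(p)=\chi_{\ell,0}(5-p)$.

The supports of $\chi_{\ell,0}$ and $\chi_{\ell,1}$ are disjoint, and

$$\chi_{\ell,0}=1\text{ on }(-\infty,1],\qquad\chi_{\ell,1}=1\text{ on }[4,\infty),\qquad\chi_{m,i}=1\text{ on }\operatorname{supp}\chi_{\ell,i}\ \ (m>\ell).\tag{6}$$

### The terminal payoff

The *levels* $\ell=1,\dots,K$ are divided into $k$ consecutive *stages* of $k$ levels. Level $\ell$ lies in stage $j(\ell)=\lceil\ell/k\rceil$, and $\bar\ell=(j(\ell)-1)k$ levels lie in earlier stages. Level $\ell$ has a variable $w^\ell=(w^\ell_0,w^\ell_\perp)\in\mathbf R\times\mathbf R^d$. The *register* $w_j$ collects the variables of stage $j$.

A *key* is a pair $(\ell,v)$ with $v\in\{0,1\}^{\bar\ell}$. For a longer string $v$, the symbol $(\ell,v)$ refers to its prefix of length $\bar\ell$. Each key receives an independent uniform unit vector $\sigma_{\ell,v}\in\mathbf R^d$. We also draw an independent uniform bit $\theta$. Define

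$$p_{\ell,v}(w)=\langle\sigma_{\ell,v},\rho(w^\ell_\perp)\rangle,\qquad\varphi_{\ell,v}(w)=\frac\pi2\prod_{i\le\bar\ell}\chi_{\ell,v_i}(p_{i,v}(w)).$$

The angle $\varphi_{\ell,v}$ depends only on the registers before stage $j(\ell)$. For fixed $\ell$ these angles have disjoint supports, as one sees from the first position at which two strings differ. Set

$$a_\ell(w)=\cos\varphi_{\ell,v}\ \psi(w_0^\ell)+\sin\varphi_{\ell,v}\ p_{\ell,v}(w)\quad\text{on }\operatorname{supp}\varphi_{\ell,v},$$

and $a_\ell(w)=\psi(w_0^\ell)$ outside these supports. Each $a_\ell$ is moderate.

Let $\zeta_0,\dots,\zeta_K$ be independent, with a fixed smooth even density supported in $[-1,1]$. Taking the expectation over $\zeta$ only, define

$$\Phi(a)=\mathbf E\max\Big\{\theta+\zeta_0,\ \max_{1\le\ell\le K}(10\ell-a_\ell+\zeta_\ell)\Big\},\qquad U(w)=\Phi(a(w))+\sum_{\ell}h(w_0^\ell).\tag{7}$$

We call $\theta$ *entry* 0 and $10\ell-a_\ell$ *entry* $\ell$. The function $\Phi$ is convex and moderate, with $\partial_\ell\Phi\le0$ and $\sum_\ell|\partial_\ell\Phi|\le1$. By Jensen's inequality it is at least as large as every entry. An entry lying more than 2 below another can be deleted without changing $\Phi$ locally.

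**Proposition 3.1** *Suppose that an algorithm makes at most $k^{k-2}$ queries to $U$ and then outputs a bit and a point $w$. The bit equals $\theta$ with probability at most $1/2+e^{-K}$, and $U(w)\le6$ with probability at most $e^{-K}$.*

*Proof:* We run the algorithm against a simulated oracle, which maintains a set $\mathcal K$ of disclosed keys, initially empty. For a key $(\ell,v)$ put

$$v^*=v\,0^{\ell-\bar\ell}\,1^{K-\ell}.$$

Call the key *ready* if $(m,v^*)\in\mathcal K$ for all $m>\ell$.

At a query $w$, the oracle forms angles $\hat\varphi_{\ell,v}$ by replacing $p_{i,v}$ with 0 for every undisclosed key $(i,v)$. Level $\ell$ is *fresh* if $w\in\operatorname{supp}\hat\varphi_{\ell,v}$ for some $(\ell,v)\notin\mathcal K$. There is at most one such $v$. The oracle deletes entry 0 and the entries of all fresh levels whose key is not ready. It then discloses the keys of the remaining fresh levels, and returns the derivatives at $w$ of (7), formed with the retained entries and the angles $\hat\varphi$. The answer depends only on disclosed keys and is independent of $\theta$.

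*Step 1: counting keys.* Call $v\in\{0,1\}^{jk}$ *complete* if $(m,v1^{K-jk})\in\mathcal K$ for all $m>jk$. We claim that $\mathcal K$ then contains at least $(k+1)^{k-j}-1$ keys whose strings extend or equal $v$.

This is trivial for $j=k$. For $j<k$, the $k$ keys $(jk+i,v)$ have been disclosed, and each was ready at that time. Hence the strings $v0^i1^{k-i}$, $1\le i\le k$, are complete. So is $v1^k$. Induction gives $k+(k+1)((k+1)^{k-j-1}-1)$ keys, as claimed.

A query discloses at most $K$ keys, so $|\mathcal K|\le k^k<(k+1)^k-1$ throughout the run. Thus the empty string is never complete.

*Step 2: the simulation is exact at good points.* Call $w$ *good* if $|p_{\ell,v}(w)|<1$ for every key undisclosed before the query. Near a good point, $\hat\varphi=\varphi$. It remains to justify the deletions.

Let entry $\ell$ be deleted, with key $(\ell,v)$. For $\ell=0$ put $v^*=1^K$. Some key $(m,v^*)$ with $m>\ell$ is undisclosed, by the deletion rule or by Step 1. There is therefore a least $m>\ell$ with $p_{m,v^*}(w)<4$. Every factor in $\varphi_{m,v^*}(w)$ has an index $i<m$ and equals 1, by (6):

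- For $i\le\bar\ell$, this holds because $w\in\operatorname{supp}\varphi_{\ell,v}$.
- For $\bar\ell<i\le\ell$, the key $(i,v)$ is undisclosed, since otherwise $(\ell,v)$ would have been disclosed too. Hence $|p_{i,v}(w)|<1$, while $v_i^*=0$.
- For $\ell<i<m$, we have $p_{i,v^*}(w)\ge4$ and $v_i^*=1$.

Only the last case occurs when $\ell=0$. It follows that $a_m(w)=p_{m,v^*}(w)<4$, so entry $m$ exceeds $10\ell+6$. Entry $\ell$ is at most $10\ell+3$, because $\psi\ge-2$, $|p_{\ell,v}(w)|<1$ and $\theta\le1$. Its deletion therefore changes nothing near $w$. The case $\ell=0$ also gives $U(w)>6$ at every good point.

*Step 3: all points are good with high probability.* Conditionally on the history of the simulated run, the undisclosed vectors are independent and uniform. For a uniform unit vector $\sigma\in\mathbf R^d$ and $|y|\le2R$, the spherical cap bound [1] gives

$$\Pr(|\langle\sigma,y\rangle|\ge1)\le2e^{-d/(8R^2)}=2e^{-k^3/8}.$$

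There are at most $K2^K$ keys. The probability that some query or the output point is not good is thus at most $(k^{k-2}+1)K2^{K+1}e^{-k^3/8}\le e^{-K}$. Outside this event the true and simulated runs coincide. ∎

We next consider what remains after the later registers have been optimized. Given $0\le j\le k$ and numbers $\Gamma_i\in[1,2k^9]$ for $i>j$, define

$$U_j(w_{\le j})=\min_{(\tau_\ell)_{\ell>jk}}\Big\{\Phi(a_1(w),\dots,a_{jk}(w),\tau)+\sum_{\ell>jk}\frac{\tau_\ell^2}{2\Gamma_{j(\ell)}}\Big\}+\sum_{\ell\le jk}h(w_0^\ell).\tag{8}$$

In particular $U_k=U$. The minimizer satisfies $\tau_\ell^*=-\Gamma_{j(\ell)}\partial_\ell\Phi$, so

$$\tau_\ell^*\ge0,\qquad|\tau^*|\le2k^9,\qquad\sum_\ell(\tau_\ell^*)^2/\Gamma_{j(\ell)}\le2k^9.\tag{9}$$

**Lemma 3.2** *The function $U_j$ is moderate, uniformly in the $\Gamma_i$. For $j\ge1$ it satisfies $|\partial_{w_j}U_j|\le C\sqrt k$ and $\partial^2_{w_j}U_j\ge-(C/R)I$.*

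*Proof:* Write the minimum in (8) as $\Phi_j(a_1,\dots,a_{jk})$. The minimized function is strongly convex in $\tau$ with modulus $1/(2k^9)$. Implicit differentiation therefore shows that $\Phi_j$ is moderate. It is also convex, with $\partial_\ell\Phi_j\le0$ and $\sum_\ell|\partial_\ell\Phi_j|\le1$.

The angles in (8) do not depend on $w_j$, and the gradient bound follows. In the Hessian, the term containing $\mathcal D^2\Phi_j$ is nonnegative and the rest is block diagonal. The block of $w_\perp^\ell$ has norm at most $|\mathcal D^2\rho|\le C/R$. The block of $w_0^\ell$ is $\partial_\ell\Phi_j\cos\varphi\,\ddot\psi+\ddot h$, where dots denote derivatives. For $w_0^\ell\le0$ this is nonnegative because $\ddot h=\ddot\psi\ge0$. For $w_0^\ell\ge0$ it is nonnegative because $\ddot\psi\le0$. ∎

### The dynamics

Each register $w_j$ is paired with an *actuator* $y_j$ of the same dimension. Put $q_j=(w_j,y_j)$ and $q=(q_1,\dots,q_k)$. The state is $x=Eq$, of dimension $n=2K(d+1)$, where the scale $E\ge1$ will be a fixed power of $k$. Put $\Lambda=k^{7/2}E$. The control problem is

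$$\frac{dq}{dt}=\tilde b(t,q)+\frac uE,\qquad J=\int_0^T\frac{|u|^2}2\,dt+U(w(T)).\tag{10}$$

Assume $T\le k^2$ and let $t_j=jT/k$. The interval $[t_{j-1},t_j]$ is divided into three consecutive phases. Components of the drift that are not listed vanish.

| Phase | Drift $\tilde b$ | $\int\beta\,dt$ | Length |
|---|---|---|---|
| (a) reset | $-\beta q_i$ on $q_i$, for all $i\ge j$ | $\log(1/\nu)$ | $1+\log(1/\nu)$ |
| (b) amplify | $\beta y_j$ on $y_j$ | $\log\Lambda$ | $1+\log\Lambda$ |
| (c) transfer | $\beta\gamma(q_{>j})\rho(y_j)$ on $w_j$ | $1$ | $2$ |

Here $\beta(t)\in[0,1]$ is smooth and vanishes near the ends of each phase, and $\gamma(q_{>k})=1$. The contraction factor $\nu$ is determined by

$$\log(1/\nu)=T/k-\log\Lambda-4.\tag{11}$$

All exponents $O(1)$ below are independent of $E$ and $\nu$.

The Bellman equation and the equations of the extremals are

$$V_t+\langle\tilde b,V_q\rangle-\frac{|V_q|^2}{2E^2}=0,\qquad V(T,q)=U(w),\tag{12}$$

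$$\frac{dq}{dt}=\tilde b-\frac p{E^2},\qquad\frac{dp}{dt}=-\tilde b_q'p.\tag{13}$$

Suppose that (12) has a smooth solution with bounded Hessian on $[t_j,T]$. Then this solution is the value function, and *every extremal on $[t_j,T]$ is optimal*. Indeed, the closed-loop trajectory through the endpoint of an extremal, with $p=V_q$, solves (13) with the same terminal data. For the same reason exactly one extremal starts from each point. We write $W_j=V(t_j,\cdot)$. This function does not depend on $y_j$, which has no effect after $t_j$.

The *linear model* is (10) with $\gamma=1$ and $\rho$ replaced by the identity in the drift. In it the pairs $q_i$ are decoupled and all coefficients are scalar. Starting from $q$ at time $t_j<T$, the least control cost of reaching terminal registers $\hat w$ is therefore

$$\sum_{i=1}^k\frac{|\hat w_i-\xi_i|^2}{2\Gamma_i},\qquad\xi_i=\begin{cases}w_i,&i\le j,\\ \nu^{i-j}(w_i+\Lambda y_i),&i>j,\end{cases}\tag{14}$$

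where the $\Gamma_i$ are scalar controllability Gramians. For $i\le j$ they equal $\Gamma_0:=(T-t_j)/E^2$. For $i>j$,

$$k^7/8\le\Gamma_i\le2k^9.\tag{15}$$

The upper bound holds because every entry of a forward transition matrix is at most $\Lambda$. The lower bound comes from the first unit of time in phase (b) of stage $i$, which contributes at least $\Lambda^2/(e^2E^2)$. From now on $U_j$ is defined with these Gramians. Let $\Omega_j=\{q:|q_{>j}|<3R\}$.

**Lemma 3.3 (Cancellation of the later keys)** *There is $C_r$ with the following property. Suppose that $E\ge k^{C_r}$, that $\nu\Lambda\le k^{-C_r}$, and that (12) has a smooth solution with bounded Hessian on $[t_j,T]$. Then $W_j-U_j$ and its derivatives up to order $r$ are bounded by $1/R$ on $\Omega_j$.*

*Proof:* The case $j=k$ is trivial. Let $j<k$ and $q\in\Omega_j$. Let $\mathcal J(\hat w)$ be the sum of $U(\hat w)$ and (14). Every critical point of $\mathcal J$, with its least-cost control, gives an extremal of the linear model. We construct one and then check that it is an extremal of (10).

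Put $e_0=(1,0)\in\mathbf R\times\mathbf R^d$. On $\operatorname{supp}\varphi_{\ell,v}$, let $O_\ell$ be the plane rotation through the angle $\varphi_{\ell,v}$ from $e_0$ toward $(0,\sigma_{\ell,v})$. Elsewhere let $O_\ell=I$. This matrix is moderate and depends only on earlier registers. Hence

$$\hat w_{\le j}=w_{\le j}+\sqrt{\Gamma_0}\,\omega,\qquad\hat w^\ell=O_\ell(\hat w)\tilde w^\ell\quad(\ell>jk)$$

defines a triangular change of variables from $(\omega,\tilde w)$ to $\hat w$. On the convex set $|\omega|\le1$, $|\tilde w|\le R$, consider

$$\mathcal J_0=\Phi\big(a_{\le jk}(w),(\tilde w_0^\ell)_{\ell>jk}\big)+\sum_{\ell\le jk}h(w_0^\ell)+\frac{|\omega|^2}2+\sum_{i>j}\frac{|\tilde w_i|^2}{2\Gamma_i},$$

$$\mathcal J_1=\Phi\big(a_{\le jk}(\hat w),(\tilde w_0^\ell)_{\ell>jk}\big)+\sum_{\ell\le jk}h(\hat w_0^\ell)+\frac{|\omega|^2}2+\sum_{i>j}\frac{|\hat w_i-\xi_i|^2}{2\Gamma_i}.$$

The function $\mathcal J_0$ is strongly convex with modulus $1/(2k^9)$. Its minimum is $U_j(w_{\le j})$, attained at $\omega=0$, $\tilde w^\ell=\tau_\ell^*e_0$.

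We estimate $\Pi=\mathcal J_1-\mathcal J_0$ and its derivatives in $(q,\omega,\tilde w)$ up to order $r+1$. The first two terms contribute $k^{O(1)}\sqrt{\Gamma_0}$. Since $|\hat w_i|=|\tilde w_i|$, the last terms contribute

$$\sum_{i>j}\frac{|\xi_i|^2-2\langle\xi_i,\hat w_i\rangle}{2\Gamma_i}.$$

The register $\hat w_i$ is obtained by composing $i-j+1$ maps that are moderate on the set considered. By the chain rule its derivatives up to order $r+1$ are at most $k^{O(1)(i-j)}$. The linear map $q\mapsto\xi_i$ has norm at most $2\Lambda\nu^{i-j}$. For large $C_r$ the resulting series is geometric, so $\Pi$ and its derivatives are bounded by

$$\varepsilon=k^{O(1)}(E^{-1}+\nu\Lambda).$$

For large $C_r$ and $s\in[0,1]$, the function $\mathcal J_0+s\Pi$ is therefore strongly convex with modulus $1/(4k^9)$. Its minimizer lies within distance $1/2$ of that of $\mathcal J_0$, and so is interior. Implicit differentiation bounds the derivatives of this minimizer in $q$, up to order $r$, by $k^{O(1)}$. The derivative of the minimum with respect to $s$ is $\Pi$ evaluated at the minimizer. Integrating in $s$, we find that $\min\mathcal J_1-U_j$ and its derivatives up to order $r$ are at most $k^{O(1)}\varepsilon\le1/R$.

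Near the minimizer of $\mathcal J_1$, each $\hat w^\ell$ with $\ell>jk$ lies at distance less than 1 from $\tau_\ell^*O_\ell e_0$. By (9), $\hat w_0^\ell>-1$ and $|\hat w^\ell|<R$. Thus $h(\hat w_0^\ell)=0$ and $a_\ell(\hat w)=\langle\hat w^\ell,O_\ell e_0\rangle=\tilde w_0^\ell$. Hence $\mathcal J=\mathcal J_1$ there, and we have a critical point of $\mathcal J$.

By (9) and $|\xi_{>j}|\le1$, the corresponding control on $q_{>j}$ has $L^2$ norm at most $2k^{9/2}$. It displaces $q_{>j}$ by at most $(2\Lambda/E)\sqrt T\cdot2k^{9/2}\le4k^9$. After the first reset, the free motion of $q_{>j}$ has norm at most $6R\nu\Lambda\le1$. So $|q_{>j}|<R$ in every later transfer phase, and the two drifts agree near the trajectory. It is therefore an extremal of (10). It is optimal, and $W_j(q)=\min\mathcal J_1$. ∎

**Lemma 3.4 (Extension over one stage)** *There are $P=k^{O(1)}$ with $P\ge\|U\|_r$, and a choice of $C_r$ in Lemma 3.3, with the following property. Suppose that the hypotheses of that lemma hold for some $j\ge1$, and that $\|W_j\|_r\le P+(k-j)/k$. Then $V$ extends smoothly to $[t_{j-1},T]$, and*

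$$\|W_{j-1}\|_r\le P+(k-j+1)/k.$$

*On $[t_{j-1},t_j]$, in the variable $x=Eq$, we have $|V_{xx}|\le11$, and the derivatives of orders $1,\dots,r$ are at most $k^{O(1)}$. In phase (c), $|V_x|\le1$.*

*Proof:* Follow (13) backward from $(q,\nabla W_j(q))$ at time $t_j$ to a time $t$ in stage $j$. If $t$ lies in phase (c), let $(\hat q,\hat p)$ be the point reached, and put $\Psi=I$ and $G=0$. Otherwise let $(\hat q,\hat p)$ be the point reached at the start $\hat t$ of phase (c). Let $\Psi(t)$ be the diagonal transition matrix of the drift from $t$ to $\hat t$, and put $G=E^{-2}\int_t^{\hat t}\Psi^2ds$. In both cases the characteristic at time $t$ is

$$\big(\Psi^{-1}\mathcal A(q),\ \Psi\mathcal B(q)\big),\qquad\mathcal A=\hat q+G\hat p,\quad\mathcal B=\hat p.$$

On the block $y_j$ the matrices are scalars $\Psi_y\le\Lambda$ and $G_y\le k^9$. On the other blocks $\Psi\le1$ and $G\le k^2/E^2$.

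*Step 1: simplified maps.* Define $\mathcal A^\circ$ and $\mathcal B^\circ$ by dropping the term $p/E^2$ during phase (c) and keeping only the block $G_y$ of $G$. Then $\hat q=\Sigma^{-1}(q)$ and $\hat p=\nabla\hat W(\hat q)$. Here $\Sigma$ adds $s\gamma(q_{>j})\rho(y_j)$ to $w_j$, for some $s\in[0,1]$, and $\hat W=W_j\circ\Sigma$.

Write $y=y_j$. By Lemmas 3.2 and 3.3, on $\Omega_j$ we have

$$\hat W_{yy}=s^2\gamma^2\,\mathcal D\rho'\,(\partial_{w_j}^2W_j)\,\mathcal D\rho+s\gamma\,\langle\partial_{w_j}W_j,\mathcal D^2\rho\rangle\ge-\frac{C\sqrt k}RI\ge-\frac1{2k^9}I.$$

Where $|q_{>j}|>2R$, the function $\hat W=W_j$ is independent of $y$. Thus $y\mapsto y+G_y\hat W_y$ is always strongly monotone with modulus $1/2$. Hence $\mathcal A^\circ$ is a diffeomorphism that preserves $q_{>j}$, and its inverse has Lipschitz constant $k^{O(1)}$.

Let $N^\circ=\mathcal B^\circ\circ(\mathcal A^\circ)^{-1}$. On $\Omega_j$ this map involves only the restriction of $W_j$ to $\Omega_j$. By Lemmas 3.2 and 3.3, its derivatives of orders $0,\dots,r-1$ are bounded there by a number $P=k^{O(1)}$ that does not depend on $j$ or on the global bound for $W_j$. This defines $P$, which we enlarge to exceed $\|U\|_r$. Where $|q_{>j}|>2R$ we have $N^\circ=\nabla W_j$. These derivatives of $N^\circ$ are therefore bounded everywhere by $\max\{P,\|W_j\|_r\}$. Moreover, the $(y,y)$ block of $\mathcal DN^\circ$ is $\hat W_{yy}(I+G_y\hat W_{yy})^{-1}$. Since $G_y\hat W_{yy}\ge-I/2$,

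$$G_y\,|(\mathcal DN^\circ)_{yy}|\le1.\tag{16}$$

*Step 2: the dropped terms.* In phase (c), use $p/(P+1)$ as the adjoint variable in (13). This variable stays bounded by an absolute constant, the derivatives of the vector field are bounded in terms of $r$, and the dropped term has coefficient $(P+1)/E^2$. The phase has length 2. Together with the bound on the dropped blocks of $G$, this shows that $\mathcal A-\mathcal A^\circ$ and $\mathcal B-\mathcal B^\circ$ have derivatives of orders $0,\dots,r-1$ bounded by $k^{O(1)}/E^2$.

For large $C_r$, the map $\mathcal A\circ(\mathcal A^\circ)^{-1}$ differs from the identity by a contraction. So $\mathcal A$ is a diffeomorphism. Put $N=\mathcal B\circ\mathcal A^{-1}$. Its derivatives at $\mathcal A(q)$ are universal polynomial expressions in $\mathcal D\mathcal A(q)^{-1}$ and the derivatives of $\mathcal A,\mathcal B$ at $q$. Enlarging $C_r$, we obtain

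$$|\mathcal D^iN(\mathcal A(q))-\mathcal D^iN^\circ(\mathcal A^\circ(q))|\le k^{-7}\qquad(0\le i\le r-1).\tag{17}$$

*Step 3: conclusion.* The characteristics cover the state space diffeomorphically at every time. They therefore define a smooth solution of (12), with $V_q(t,q)=\Psi N(\Psi q)$. At $t=t_{j-1}$ we have $\Psi\le I$, because $\nu\Lambda\le1$. The bound for $W_{j-1}$ follows from (17). The polynomial bounds in $x$ follow from $\Psi/E\le k^{7/2}$. In phase (c), $|V_x|\le(P+1)/E\le1$.

It remains to estimate $V_{xx}=E^{-2}\Psi\,\mathcal DN\,\Psi$. Split the variables into $y$ and the rest. Each block other than the $(y,y)$ block is at most $(P+1)\Lambda/E^2\le1$. The $(y,y)$ block is also at most 1 if $t\ge\hat t-1$, since then $\Psi_y\le e$. If $t<\hat t-1$, then $\beta\le1$ gives $G_y\ge\Psi_y^2/(e^2E^2)$. By (16) and (17), the block is then at most $e^2+k^{-7}\Lambda^2/E^2=e^2+1$. Hence $|V_{xx}|\le11$. ∎

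## 4 Global complexity of the SQQM

We first prove the lower bound for all algorithms, and then the matching upper bound for the SQQM.

**Theorem 4.1 (Exponential lower bound)** *There is an absolute constant $L_0$ with the following property. For each $r\ge3$ there are $c,C>0$ such that, for every sufficiently large $T$, there exist a dimension $n\le T^C$, a smooth vector field $b$ and a random smooth function $g_f$ for which the game*

$$\frac{dx}{dt}=b(t,x)+u^B,\quad x(0)=0,\qquad J=\frac12\int_0^T\big(|u^B|^2-|u^R|^2\big)dt+g_f(x(T))$$

*satisfies the following.*

*(i) Every realization is $(L_0,T^C)$-regular. Its value function is $C^\infty$, with $|V_{xx}|\le11$ and with $x$-derivatives of orders $1,\dots,r$ bounded by $T^C$. Exactly one extremal starts from each initial time and state.*

*(ii) An algorithm making at most $e^{cT}$ queries finds $V(0,0)$ within $1/4$ with probability at most $1/2+e^{-T}$.*

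*(iii) Such an algorithm finds a control with $J(u^B,0)\le V(0,0)+4$ with probability at most $e^{-T}$.*

*Proof:* Take $E=k^{C_r}$, with $C_r$ as in Lemma 3.4. By (11) there is $C_1$, depending only on $r$, such that $T\ge C_1k\log k$ implies $\nu\Lambda\le k^{-C_r}$. Let $k$ be the largest integer satisfying this inequality. For large $T$ we have

$$k\le T\le k^2,\qquad k^{k-2}\ge e^{cT}.$$

Put $b(t,x)=E\tilde b(t,x/E)$ and $g_f(x)=U(w)$. Red's optimal control is zero, and Blue faces problem (10).

Starting from $W_k=U$, apply Lemma 3.4 for $j=k,\dots,1$. This gives a smooth solution on $[0,T]$ with the stated derivative bounds and with $\alpha=(-V_x,0)$. Uniqueness of extremals was shown after (13).

We check the rest of Assumption 3. The $x$-derivatives of $b$ of orders 1, 2 and 3 are bounded by an absolute constant. Those of orders 2 and 3 vanish outside the transfer phases, and in those phases $|V_x|\le1$. The derivatives of $g_f$ of orders 2 and 3 are at most $P/E^2\le1$. This gives (a) and (b) with an absolute $L_0$. Condition (c) follows from $|V_x|\le k^{O(1)}$, $b(t,0)=0$ and $V_{xt}=-b_x'V_x-V_{xx}(b-V_x)$. This proves (i).

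Since $U\ge\theta$, we have $V(0,0)\ge\theta$. The choice $\tau_\ell=10\ell+2$ in (8) gives $\Phi=\theta$. By (15),

$$U_0\le\theta+144K^3\cdot\frac4{k^7}=\theta+\frac{576}k.$$

Lemma 3.3 with $j=0$ now gives $\theta\le V(0,0)\le\theta+1/4$ for large $k$. An estimate within $1/4$ thus determines $\theta$, and (ii) follows from Proposition 3.1. A control as in (iii) has a terminal state with $U(w)<6$, and the algorithm can compute that state without queries. So (iii) also follows from Proposition 3.1. ∎

For the upper bound, fix an integer $N$ and put $\Delta=T/N$. The *SQQM with continuation* starts from $s=T$ and $z=Z(T,x_0)$, which requires one query and the solution of a static game. While $s>0$, it extends $z$ to $[s-\Delta,s]$ by the constant $z(s)$, replaces $s$ by $s-\Delta$, and takes one SQQM step for $F_s$. It then continues with SQQM steps for $F_0$. Each linear-quadratic subproblem is solved exactly.

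**Theorem 4.2 (Global convergence)** *There is $c=c(L)$ such that the following holds for every $(L,D)$-regular game, in any dimension. If $N\ge cD\kappa^3(1+T)^3$, then every Riccati equation encountered is solvable. After $N+i$ steps, $\|z-z^0\|\le2^{-2^i}$.*

*Proof:* We show that $\|z-z^s\|\le\eta/2$ after each continuation step, with $\eta$ as in Lemma 2.2. This holds at $s=T$.

The closed-loop field has Lipschitz constant $c$ and has norm at most $D$ at $x_0$. For $\Delta\le1/c$, Gronwall's inequality gives $|X(t;s-\Delta,x_0)-x_0|\le2D\Delta$ on $[s-\Delta,s]$. On that interval $z^{s-\Delta}$ therefore differs from $Z(s,x_0)$ by at most $cD\Delta$. On $[s,T]$ it differs from $z^s$ by at most $c\kappa D\Delta$.

The hypothesis on $N$ makes both quantities at most $\eta/2$. So the extended estimate lies within $\eta$ of $z^{s-\Delta}$, and Lemma 2.2 reduces the error to $\eta/2$. At $s=0$, the same lemma bounds the error after $i$ further steps by $2\eta\,4^{-2^i}\le2^{-2^i}$. ∎

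**Remark 4.3** Suppose that $x$ and $\lambda$ are recomputed from $u$ before each step, as in [15]. Near $z^s$, Gronwall's inequality gives $\|z-z^s\|\le A\|u-u^s\|$ with $A=e^{c(1+T)}$. Lemma 2.2 then gives $\|u^+-u^s\|\le A^2\|u-u^s\|^2/(2\eta)$. The proof of Theorem 4.2 applies to the controls with $\eta/A^2$ in place of $\eta$. This variant therefore converges globally once $N\ge De^{c(1+T)}$, for a larger $c$.

**Corollary 4.4 (Complexity of regular games)** *Fix $L\ge L_0$, and let $C$ be as in Theorem 4.1. Consider the $(L,T^C)$-regular games with horizon $T$ and dimension at most $T^C$. The least number of queries that suffices to find the value of every such game within $1/4$, with probability at least $2/3$, is $e^{\Theta(T)}$. The SQQM with continuation attains this order of the exponent. Moreover, no algorithm achieves a bound of the form $(nDT)^{O(1)}\kappa^{o(1)}$.*

*Proof:* The lower bound is Theorem 4.1. For the upper bound, evaluate the payoff in (1) along the computed pair $(x,u)$. By Assumption 3(c), the result differs from $V(0,x_0)$ by at most $D(1+T)\|z-z^0\|$. Theorem 4.2 and (4) then give $e^{O(T)}$ queries. Finally, the games of Theorem 4.1 have $\kappa\le e^{O(T)}$ by (4), so a bound $(nDT)^{O(1)}\kappa^{o(1)}$ would be $e^{o(T)}$ on them. ∎
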